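# Critical Fluctuations and the Squeezing Limit of an Optical Parametric Amplifier with Nonlinear Pump Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a degenerate optical parametric amplifier without linearizing it and without eliminating the pump. The signal mode is a nominal linear quantum system. The pump is a nonlinear dynamic uncertainty, namely any fixed, strictly passive network of modes with real coefficients, attached through a cubic Hamiltonian of strength $g$. The results hold as $g\to0$, for every stationary state, uniformly for pump amplitudes from zero to some fixed level above threshold. We find the mean square amplitude of the signal and prove a quartic limit law at threshold. We also obtain a single formula for the output squeezing spectrum, whose relative error tends to zero throughout this range. It follows that the least noise of any output quadrature in this range is asymptotic to $3(g/2)^{4/3}$, for every such network normalized to unit static susceptibility. For one pump mode, this proves predictions previously obtained from formal expansions.

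## I. Introduction

A series of papers has developed robust stability tests for open quantum systems described by a scattering matrix, coupling operators and a Hamiltonian; e.g., see [1]–[3]. The paper [1] allows the perturbation Hamiltonian to contain modes which are absent from the nominal linear system. It proves mean square stability under a small gain condition. Its example is an optical parametric amplifier (OPA), with the second harmonic mode as the dynamic uncertainty.

The OPA in [1] is linearized before the test is applied. However, an OPA squeezes best near its oscillation threshold, where the nominal system loses stability and the test gives no information. At threshold the linear model predicts an infinite photon number and perfect squeezing [4]. Thus the performance of an ideal device is decided by the nonlinear pump dynamics which the linear model omits.

This problem has a long history in quantum optics. The paper [5] finds the steady state when the pump is adiabatically eliminated. The papers [6]–[9] study the threshold region by diagrammatic methods, stochastic expansions and simulation. In particular, for one pump mode, [8] predicts the optimal squeezing and [9] derives a quartic law for the critical fluctuations. These calculations have no remainder estimates, and the expansion used below threshold breaks down in the critical region. Rigorous semiclassical results for Lindblad equations, such as [10], [11], concern limited time intervals and do not determine stationary spectra.

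The main results of this paper give, to our knowledge, the first proofs of both predictions for a model with a dynamic pump. They also give one spectral formula, with an error bound, which is valid at all frequencies below, at and just above threshold. The pump may be any strictly passive network with real coefficients. Only its static susceptibility enters the critical law and the squeezing limit. The network is fixed while the nonlinearity tends to zero, and the pump amplitude is at most a network-dependent multiple $\mu_*>1$ of its threshold value.

The main difficulty is that a spectrum involves arbitrarily long times, whereas switching between the two oscillating states above threshold is expected to be exponentially slow. We show that the squeezed quadrature depends only on the imaginary part of a density matrix. This part decays in a time polynomial in $1/g$, because a homodyne observer brings the conditional state close to a real pure state. The argument combines the idea of purification of quantum trajectories [12] with the weighted norm proof of Harris' theorem in [13]. We also use the classical method of corrected test functions [14].

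## II. Quantum Systems with Nonlinear Pump Dynamics

Let $a$ be the annihilation operator of the signal mode, and let $b$ be a vector of $k$ pump annihilation operators. As in [1], $^*$ denotes the adjoint, $^\#$ the entrywise adjoint, and $^\dagger$ its transpose. The pump modes are measured from their undepleted coherent amplitudes. Time is scaled so that the signal amplitude decays at unit rate.

The scattering matrix is the identity, the input fields are in the vacuum state, and

$$
\begin{aligned}
H={}&\frac{i\mu}{2}(a^{*2}-a^2)+ig\,(c^Tb\,a^{*2}-c^Tb^\#a^2)-\frac i2\,b^\dagger(\Gamma-\Gamma^T)b,\\
L={}&\begin{bmatrix}\sqrt2\,a\\ Nb\end{bmatrix}.
\end{aligned}\tag{1}
$$

Here $g>0$, and $\mu\ge0$ is the pump amplitude divided by its threshold value. The first term of $H$ is the nominal Hamiltonian.

The pump network is specified by real $k\times k$ matrices $\Gamma,N$ and a real vector $c\neq0$ such that

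$$N^TN=\Gamma+\Gamma^T\ge2\gamma I,\qquad\gamma>0.\tag{2}$$

Its susceptibility $K(s)=c^T(sI+\Gamma)^{-1}c$ satisfies

$$2\operatorname{Re}K(i\omega)=|N(i\omega I+\Gamma^T)^{-1}c|^2>0.\tag{3}$$

Only the product $gc$ occurs in (1), so we normalize $c$ by $K(0)=1$. A single resonant pump mode corresponds to $k=1$.

The generator of the system is

$$\mathcal Gh=i[H,h]+\sum_j\Big(L_j^*hL_j-\tfrac12L_j^*L_jh-\tfrac12hL_j^*L_j\Big).$$

We write $\mathcal T_t$ for the corresponding semigroup on density operators. Lemma 1 constructs it and shows that stationary states exist. We will not need uniqueness of the stationary state.

For a state $\rho$, put $\langle h\rangle=\operatorname{Tr}\rho h$ and $\|h\|=\langle h^*h\rangle^{1/2}$. The trace norm is $\|\cdot\|_1$. The amplified and squeezed quadratures are

$$x=a+a^*,\qquad y=-i(a-a^*).$$

Let $X_{\rm out},Y_{\rm out}$ be the corresponding quadratures of the signal output field. Their covariances are given by the usual input-output and regression formulas; e.g., see [15].

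**Definition 1.** The *squeezing spectrum* in a stationary state $\rho$ is the spectral density of $dY_{\rm out}/dt$, namely

$$S(\omega)=1+2\int_0^\infty\cos(\omega t)\operatorname{Tr}\big[\sqrt2\,y\,\mathcal T_tX_\rho\big]\,dt,\qquad X_\rho=-i\sqrt2\,(a\rho-\rho a^*).\tag{4}$$

The vacuum level is $S=1$.

## III. Main Results

Put

$$m=\min(\mu,1),\qquad\delta=1-m,\qquad\eta=\frac{\mu-1}{g}.$$

Let $\pi_\eta$ be the probability density on $\mathbb R$ proportional to $\exp(\eta z^2/2-z^4/8)$, and let $\Phi(\eta)$ be its second moment. The function $\Phi$ is positive and continuous. By Laplace's method, $\Phi(\eta)\sim1/|\eta|$ as $\eta\to-\infty$ and $\Phi(\eta)\sim2\eta$ as $\eta\to\infty$.

For each fixed real network satisfying (2) and $K(0)=1$, there is a constant $\mu_*>1$ for which the following three theorems hold. All error terms refer to $g\to0$. They are uniform over $0\le\mu\le\mu_*$, over $\omega\in\mathbb R$, and over the stationary states of (1).

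**Theorem 1.** *For $0\le\mu\le\mu_*$, every stationary state satisfies*

$$\langle x^2\rangle=g^{-1}\Phi(\eta)\,(1+o(1)),\qquad\langle y^2\rangle=O(1).\tag{5}$$

*If $\eta\to\eta_0\in\mathbb R$, then the distribution of $\sqrt g\,x$ converges to $\pi_{\eta_0}$, together with all its moments.*

**Theorem 2.** *For small $g$ and $0\le\mu\le\mu_*$, the integral (4) converges absolutely. Put $\nu=g^2\langle x^2\rangle$ and*

$$S_*(\omega)=1-\frac{4m}{|\,i\omega+1+m+\nu K(i\omega)\,|^2}.\tag{6}$$

*Then*

$$\sqrt{S(\omega)}=\sqrt{S_*(\omega)}+O(g),\qquad S(\omega)=S_*(\omega)\big(1+O(g^{1/3})\big).\tag{7}$$

*If $\nu$ is replaced in (6) by the explicit value $g\Phi(\eta)$, the relative error is still $o(1)$.*

**Theorem 3.** *The optimal squeezing over the pump range $[0,\mu_*]$ is*

$$\inf_{0\le\mu\le\mu_*}\ \inf_{\omega\in\mathbb R}S(\omega)=3\Big(\frac g2\Big)^{4/3}\big(1+O(g^{1/3})\big).\tag{8}$$

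*A choice of $(\mu,\omega)$ in this range is asymptotically optimal if and only if $1-\mu\sim(2g^2)^{1/3}$ and $\omega=o(g^{2/3})$. The same infimum results if one minimizes the variance of*

$$\int(\varphi_1\,dX_{\rm out}+\varphi_2\,dY_{\rm out})$$

*over this pump range and over all real, compactly supported $\varphi_1,\varphi_2$ with $\int(\varphi_1^2+\varphi_2^2)\,dt=1$.*

To prove these theorems, we use variables which remain of order one through threshold. Let $\ell=\Gamma^{-1}c$, so that $c^T\ell=1$. Define

$$
\begin{gathered}
\xi=gx,\qquad\xi_0=\sqrt{2(\mu-m)},\qquad p=\frac{\xi^2-\xi_0^2}{2g},\\
u=b+b^\#+\frac{\mu-m}{g}\,\ell,\qquad v=-i(b-b^\#),\qquad f=u+\ell p.
\end{gathered}\tag{9}
$$

Note that $\delta\xi_0=0$. The operators $(x,u)$ commute among themselves, as do $(y,v)$.

From now on, a polynomial in $x,y,u,v$ stands for its Weyl ordered operator, and $\star$ denotes the operator product. Since $H$ is cubic, the Moyal expansion terminates, and

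$$
\begin{aligned}
\mathcal G={}&(-\delta x+\xi c^Tu+gy\,c^Tv)\,\partial_x+(-(1+m)y+\xi c^Tv-gy\,c^Tu)\,\partial_y\\
&+(-\Gamma u-cp+\tfrac g2cy^2)^T\partial_u+(-\Gamma v-c\,\xi y)^T\partial_v\\
&+\partial_x^2+\partial_y^2+\partial_u^T\Gamma\partial_u+\partial_v^T\Gamma\partial_v\\
&-\tfrac g2(\partial_x^2-\partial_y^2)\,c^T\partial_u-g\,\partial_x\partial_y\,c^T\partial_v .
\end{aligned}\tag{10}
$$

In particular, with $q=2\delta+\xi^2$,

$$
\begin{aligned}
\mathcal Gp&=-2\delta p+\xi^2c^Tu+g\xi y\,c^Tv+g\\
&=-qp+\xi^2c^Tf+g\xi y\,c^Tv+g,\\
\mathcal Gf&=-\Gamma f+\tfrac g2cy^2+\ell\,\mathcal Gp.
\end{aligned}\tag{11}
$$

We use three terms for objects which depend on the parameters.

- A quantity is *negligible*, written $O(g^\infty)$, if it is $O(g^j)$ for every $j$.
- A polynomial is *tempered* if its degree is bounded and its coefficients are bounded by a power of $1/g$.
- A polynomial is *regular* if it can be written in terms of $(\xi,p,u,y,v)$ with bounded degree and bounded coefficients.

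We have $\partial_x=g\partial_\xi+\xi\partial_p$ and $\delta x\partial_x=\delta(\xi\partial_\xi+2p\partial_p)$. Hence regularity is preserved by $\mathcal G$, by $\star$, and by commutators with the $L_j$.

We first construct a Lyapunov operator. Let $0<\varepsilon\le\min(\gamma,1/2)$, to be fixed in Lemma 2, and assume $\mu\le1+\varepsilon$ and $g\le1$. Put

$$\sigma=\tfrac12\max(\mu-1+\varepsilon,0)\le\varepsilon,\qquad\hat b=b+\frac\sigma g\ell,\qquad\mathcal N=a^*a+2\hat b^\dagger\hat b.$$

Constants written $C_0$ depend only on the network. Constants written $C$ may also depend on $\varepsilon$ and on the polynomials and families of states under consideration. Both may change from line to line.

**Lemma 1.** *The system defines a completely positive, trace preserving semigroup $\mathcal T_t$. For all sufficiently small $\theta>0$, depending only on $\varepsilon$ and the network, the operator $W=e^{\theta\mathcal N}$ satisfies*

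$$\operatorname{Tr}W\mathcal T_t\rho\le e^{-\varepsilon\theta t}\operatorname{Tr}W\rho+\Lambda,\qquad\Lambda=\frac1\theta\exp\Big(\theta+\frac{C_0\theta}{\varepsilon}\Big(1+\frac{\sigma^2}{g^2}\Big)\Big).\tag{12}$$

*If $\operatorname{Tr}W\rho<\infty$, then $\frac d{dt}\operatorname{Tr}h\mathcal T_t\rho=\operatorname{Tr}(\mathcal Gh)\mathcal T_t\rho$ for every polynomial $h$. Stationary states exist, and each satisfies $\langle W\rangle\le\Lambda$.*

*Proof:* The generator is unchanged if, in (1), we replace $b$ by $\hat b$, replace $\mu$ by $\hat\mu=\min(\mu,1-\varepsilon)$, and add $i(\sigma/g)c^T(\hat b^\#-\hat b)$ to $H$. Use this representation. The cubic term and the network Hamiltonian commute with $\mathcal N$. Therefore

$$
\begin{aligned}
W^{-1/2}(\mathcal GW)W^{-1/2}={}&-2(1-e^{-\theta})a^*a+\hat\mu\sinh\theta\,(a^2+a^{*2})\\
&-(1-e^{-2\theta})\hat b^\dagger(\Gamma+\Gamma^T)\hat b+\frac{2\sigma}g\sinh\theta\;c^T(\hat b+\hat b^\#).
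\end{aligned}
$$

Use $a^2+a^{*2}\le2a^*a+1$ and complete the square in $\hat b$. For small $\theta$, the right side is at most $\theta[C_0(1+\sigma^2/g^2)-\varepsilon\mathcal N]$. Since $\theta(n_0-n)e^{\theta n}\le e^{\theta n_0}$ for all real $n,n_0$, we obtain

$$\mathcal GW\le-\varepsilon\theta(W-\Lambda).$$

Let $\Pi_M$ project onto $\mathcal N\le M$. Its range is finite dimensional and invariant under the $L_j$. The *truncated model* on this range, with Hamiltonian $\Pi_MH\Pi_M$, satisfies the compressed inequality and hence (12).

On this range, the Hamiltonian of any larger truncation differs from $\Pi_MH\Pi_M$ by an operator of norm $O(M)$ which vanishes on $\mathcal N\le M-2$. Suppose $\operatorname{Tr}W\rho<\infty$. By Duhamel's formula, the two evolutions of $\Pi_M\rho\Pi_M$ differ in trace norm by $O(tMe^{-\theta M/2})$. Thus the evolutions converge, and the limit extends by density to a semigroup $\mathcal T_t$. The same estimate identifies $\mathcal T_t$ with any contraction semigroup whose generator agrees with the Lindblad operator on finite rank operators formed from Schwartz vectors.

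Fatou's lemma gives (12). The uniform exponential moment allows passage to the limit in the equation for $\operatorname{Tr}h\mathcal T_t\rho$.

Sets of states with bounded $\langle W\rangle$ are compact, so time averages have stationary limit points. Finally, approximate any stationary state in trace norm by states with finite $\langle W\rangle$, and let $t\to\infty$ in (12). This gives $\langle\min(W,n)\rangle\le\Lambda$ for every $n$. ∎

Fix $\theta$ so that Lemma 1 applies to both $\theta$ and $2\theta$. A family of states, each with its own parameters $(g,\mu)$, will be called *nearly stationary* if $\langle W\rangle\le5\Lambda$ and $\langle\mathcal Gh\rangle$ is uniformly negligible for every tempered $h$. The set of all stationary states is such a family.

**Lemma 2.** *If $\varepsilon$ is sufficiently small, then in every nearly stationary family and for every regular $h$,*

$$\|h\|\le C,\qquad\|\xi h\|^2\le C(\xi_0^2+g),\qquad\delta\|p\|\le Cg.\tag{13}$$

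*Proof:* For each estimate it suffices to consider small $g$. We first bound every moment of $p,f,y,v$. If $\delta>\varepsilon$, then $\sigma=0$ and $\Lambda$ is bounded, which already gives these bounds. So assume $|\mu-1|\le\varepsilon$ in Steps 1–4. Throughout, $n\ge2$ is even.

*Step 1: localization.* We have $\langle W\rangle\le C\exp(C_0\theta\varepsilon/g^2)$. A tempered $h$ changes $\mathcal N$ by a bounded amount, and is polynomially bounded in $\mathcal N$ and $1/g$. Hence $\|h\|$ is bounded by a power of $1/g$. Moreover, after increasing $C_0$, the part of $(\mathcal N+1)^{1/2}h\rho^{1/2}$ on which $\mathcal N>C_0\varepsilon/g^2$ is negligible in Hilbert–Schmidt norm.

The quadratures of $a$ and $\hat b$ are bounded relative to $(\mathcal N+1)^{1/2}$. Thus

$$\|\xi\star h\|+\|gc^Tu\star h\|\le C_0\sqrt\varepsilon\,\|h\|+O(g^\infty).\tag{14}$$

In particular, all moments of $\xi$ are bounded. Also, for any sum $Q$ of squares of real tempered polynomials in $(x,u)$,

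$$\langle qQ\rangle\le C_0\varepsilon\langle Q\rangle+O(g^\infty).\tag{15}$$

*Step 2: the variables $y,v$.* Put $R^2=y^2+|v|^2$. In $\mathcal GR^n$, the terms containing $\xi$ cancel and the third order terms vanish. This leaves

$$\mathcal GR^n=-nR^{n-2}\big[(1+m+gc^Tu)y^2+v^T\Gamma v\big]+O(R^{n-2}),$$

where the last term is a function of $(y,v)$ only.

The polynomial $R^{n-2}y^2$ is a sum of squares of real monomials $h(y,v)$, and $(c^Tu)h^2=h\star c^Tu\star h$. If $C_0\sqrt\varepsilon\le1/2$, then (14) gives

$$\langle R^n\rangle\le C\langle R^{n-2}\rangle+O(g^\infty).$$

So all moments of $R$ are bounded.

For tempered $h$, reorder $h^*\star R^{2n}\star h$ into terms $A(x,u)\star B(y,v)$ with $\deg A\le2\deg h$. Cauchy–Schwarz gives $\|R^n\star h\|\le Cg^{-j}$, with $j$ independent of $n$. By Chebyshev's inequality, the spectral region $R>g^{-1/8}$ contributes negligibly to $\|R\star h\|$. Hence

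$$\|y\star h\|,\ \|v_i\star h\|\le g^{-1/8}\|h\|+O(g^\infty).\tag{16}$$

*Step 3: two moment inequalities.* By (11) and $2gp=\xi^2-\xi_0^2$,

$$\tfrac1n\mathcal Gp^n=p^{n-1}(-qp+\xi^2c^Tf+g\xi y\,c^Tv)+(n-\tfrac12)\xi^2p^{n-2}-\tfrac12\xi_0^2p^{n-2}.\tag{17}$$

Put $D=qp^n+\xi_0^2p^{n-2}$. Since $\xi^2+\xi_0^2\ge2g|p|$, separating the cases $|p|\le1$ and $|p|>1$ gives

$$gp^{n-2}\le D+g.\tag{18}$$

The term of (17) containing $y$ is the Hermitian part of $g\,(\xi p^{n/2})\star(y\,c^Tv)\star p^{n/2-1}$. By (16) and (18), its expectation is at most $Cg^{1/4}(\langle D\rangle+g)$. For the other terms we have, pointwise,

$$p^{n-1}c^Tf\le\tfrac12p^n+(2|c||f|)^n,\qquad(n-\tfrac12)p^{n-2}\le\tfrac18p^n+C.$$

Taking expectations in (17), we obtain

$$\langle D\rangle\le C_0^n\langle\xi^2|f|^n\rangle+C(\langle\xi^2\rangle+g).\tag{19}$$

Next, $\partial_xf=\ell\xi$ and $\partial_uf=I$ give

$$\tfrac1n\mathcal G|f|^n=|f|^{n-2}f^T\big[-\Gamma f+\ell(-qp+\xi^2c^Tf)\big]+E_1+gE_2.$$

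Here $E_1$ is a polynomial in $(\xi,f)$, and $E_2$ is a polynomial in $(\xi,f,y,v)$ which is quadratic in $(y,v)$. Both have bounded coefficients and degree at most $n-1$ in $f$. Young's inequality gives $|\langle E_1\rangle|\le\frac\gamma4\langle|f|^n\rangle+C$.

Each commutator among $\xi,f,y,v$ is a constant multiple of $1$, $g$ or $\xi$. We can therefore reorder $E_2$ so that each term has at most $n/2$ factors of $f$ at each end and none in the middle. Then (14) and (16) give $g|\langle E_2\rangle|\le Cg^{3/4}(1+\langle|f|^n\rangle)$. Applying Young's inequality to the remaining terms, and using $\xi^2\le q$, yields

$$\langle|f|^n\rangle\le C_0^n\langle q^n(p^n+|f|^n)\rangle+C.\tag{20}$$

*Step 4: a small gain argument.* Apply (15) repeatedly in (20), and then use (19) and (15). The result is

$$\langle|f|^n\rangle\le(C_0\varepsilon)^n\langle|f|^n\rangle+C,$$

with $C_0$ independent of $n$. Fix $\varepsilon$ so that $C_0\varepsilon\le1/2$ and the condition in Step 2 holds. Then all moments of $f$ are bounded.

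Substituting $\xi^2=\xi_0^2+2gp$ in (19), and using (18), we now get

$$(\xi_0^2+g)\langle p^{n-2}\rangle\le2\langle D\rangle+g\le C(\xi_0^2+g)(1+\|p\|).$$

The case $n=4$ bounds $\|p\|$. All moments of $p$ are therefore bounded.

*Step 5: conclusion.* For regular $h$, reorder $h^*\star h$ into terms $A(\xi,p,u)\star B(y,v)$ with bounded coefficients. Apply Cauchy–Schwarz, and then Hölder's inequality within each commuting group. This gives $\|h\|\le C$.

The difference $\xi h-\xi\star h$ is $g$ times a regular polynomial. Also,

$$\|\xi\star h\|^2=\xi_0^2\|h\|^2+2g\langle h^*\star p\star h\rangle.$$

This proves the second bound.

If $\delta>0$, then $\xi^2=2gp$, and

$$\mathcal Gp^2=-4\delta p^2+2gp\,(2p\,c^Tu+\xi y\,c^Tv+3).$$

The last term is the Hermitian part of $2gp\star h$ for a regular $h$. Hence $\delta\|p\|^2\le Cg\|p\|+O(g^\infty)$, which proves the third bound. ∎

Let $\bar X$ denote the complex conjugate of an operator in the representation where $(x,u)$ act by multiplication. The operators $iH$, $L_j$ and $\mathcal N$ are real. So $\mathcal T_t$ commutes with conjugation.

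**Lemma 3.** *There exist $\mu_*\in(1,1+\varepsilon]$ and an integer $j_0\ge1$ with the following property. For small $g$, $\mu\le\mu_*$ and $T=g^{-j_0}$, every state with $\operatorname{Tr}W\rho\le4\Lambda$ satisfies*

$$\|\mathcal T_T(\rho-\bar\rho)\|_1\le\tfrac14.$$

*Proof:* Suppose that $X_{\rm out}$ is measured and its record drives the observer

$$d\hat x=-(1+m)\hat x\,dt+\sqrt2\,m\,dX_{\rm out},\qquad\hat x(0)=0.$$

Averaging the conditional state over the record gives $\mathcal T_t\rho$. The homodyne filtering equation [15] and Itô's formula give the following generator for operator valued functions $h(\hat x)$:

$$\tilde{\mathcal G}h=\mathcal Gh-(1+m)\hat x\,h'+2m\,(a^*\star h'+h'\star a)+m^2h''.$$

We apply this formula in the finite dimensional truncated model, to functions which are quadratic in $\hat x$ with polynomial coefficients. The extra terms at the cutoff have expectations tending to zero as $M\to\infty$. Indeed, they are polynomially bounded in $M$, the cutoff region has exponentially small probability by (12), and the moments of $\hat x$ on $[0,T]$ are bounded uniformly in $M$. We omit these terms and let $M\to\infty$ in (22) below.

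Define

$$\alpha_0=x-\hat x+i(1+m)(y-\xi\ell^Tv),\qquad\alpha_j=f_j+iv_j\quad(1\le j\le k),$$

and put $E=\sum_{j=0}^k\alpha_j^*\star\alpha_j$. The variables $(x,\,y-\xi\ell^Tv,\,f,\,v)$ have the same commutation relations as $(x,y,u,v)$. They arise from the real change of coordinates $(x,u)\mapsto(x,f)$. Thus the $\alpha_j$ are multiples of independent annihilation operators, with $[\alpha_j,\alpha_j^*]\ge4$. Their joint vacuum is the *real* unit vector

$$\psi_{\hat x}(x,u)\ \propto\ \exp\Big(-\frac{(x-\hat x)^2}{4(1+m)}-\frac{|f|^2}4\Big).$$

Consequently $E\ge4(I-|\psi_{\hat x}\rangle\langle\psi_{\hat x}|)$.

Let $e(t)$ be the expectation of $E$, averaged over the record. A state with fidelity $F$ to a pure state is within $2\sqrt{1-F}$ of it in trace norm. By Jensen's inequality, $\mathcal T_t\rho$ is therefore within $\sqrt{e(t)}$ of a real state. Hence

$$\|\mathcal T_t(\rho-\bar\rho)\|_1^2\le4e(t).\tag{21}$$

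For each of the operators $\alpha=\alpha_j$, direct expansion gives

$$\tilde{\mathcal G}(\alpha^*\star\alpha)=\alpha^*\star\tilde{\mathcal G}\alpha+(\tilde{\mathcal G}\alpha)^*\star\alpha+\sum_lB_l^*\star B_l,$$

where $B_1=[\alpha,\sqrt2a]+\sqrt2\,m\,\alpha'$ and $B_l=[\alpha,L_l]$ for $l>1$.

Let $r$ be the vector which lists all these $B_l$, together with $\tilde{\mathcal G}\alpha_0+(1+m)\alpha_0$ and $(\mathcal G+\Gamma)(f+iv)$. We have

$$[x+i(1+m)y,\sqrt2a]=\sqrt2\,m,\qquad\tilde{\mathcal G}\hat x=-(1+m)\hat x+2mx.$$

Using these identities with (10) and (11), we see that $r$ does not contain $\hat x$. Each of its entries is the sum of a bounded multiple of $\delta p$ and a term $\xi h_1+gh_2$, with $h_1,h_2$ regular.

By (2) and Cauchy–Schwarz,

$$\dot e\le-\min(1,\gamma)\,e+C\operatorname{Tr}(r^\dagger\star r)\mathcal T_t\rho.$$

The left side of (21) is nonincreasing. Writing $\rho_{\rm av}=T^{-1}\int_0^T\mathcal T_t\rho\,dt$, we conclude that for every $T>0$,

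$$\|\mathcal T_T(\rho-\bar\rho)\|_1^2\le C\Big(\frac{e(0)}T+\operatorname{Tr}(r^\dagger\star r)\rho_{\rm av}\Big).\tag{22}$$

Suppose the lemma is false. Then it fails along a sequence with $g_j\le1/j$, $\mu_j\le1+1/j$ and $T_j=g_j^{-j}$. By (12), $\operatorname{Tr}W\mathcal T_t\rho\le5\Lambda$ at all times. Thus, for tempered $h$,

$$\operatorname{Tr}(\mathcal Gh)\rho_{\rm av}=T_j^{-1}\operatorname{Tr}h(\mathcal T_{T_j}\rho-\rho)$$

is negligible, and so is $e(0)/T_j$. The averaged states therefore form a nearly stationary family. By Lemma 2, the right side of (22) is $O(\xi_0^2+g_j)$, which tends to zero. This is a contradiction. ∎

Put $w=I+W/(512\Lambda)$ and $\|X\|_w=\|w^{1/2}Xw^{1/2}\|_1$.

**Lemma 4.** *For small $g$ and $\mu\le\mu_*$, every Hermitian $X$ with $\bar X=-X$ and $\|X\|_w<\infty$ satisfies*

$$\|\mathcal T_tX\|_w\le2\exp(-g^{j_0}t/258)\,\|X\|_w.\tag{23}$$

*In particular, every stationary state is real.*

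*Proof:* Conjugation exchanges the positive and negative parts of $w^{1/2}Xw^{1/2}$. After scaling $X$, we may therefore write $X=\rho-\bar\rho$, where $\rho$ is a state and $\|X\|_w=2\operatorname{Tr}w\rho$. Let $T=g^{-j_0}$ and $\rho_T=\mathcal T_T\rho$. For small $g$ we have $e^{-\varepsilon\theta T}\le1/4$.

If $\operatorname{Tr}W\rho\ge4\Lambda$, then (12) gives $\operatorname{Tr}W\rho_T\le\frac12\operatorname{Tr}W\rho$. Hence

$$\|\mathcal T_TX\|_w\le2\operatorname{Tr}w\rho_T\le\tfrac{257}{258}\|X\|_w.$$

Otherwise, $\operatorname{Tr}W\rho_T\le2\Lambda$. Let $\Pi$ project onto $w\le2$. Then $\operatorname{Tr}w(I-\Pi)\rho_T\le1/128$ and $\operatorname{Tr}w\rho_T\le2$. Cauchy–Schwarz gives

$$\|\rho_T-\Pi\rho_T\Pi\|_w\le2\sqrt{2/128}=\tfrac14,$$

and the same holds for $\bar\rho_T$. Lemma 3 gives $\|\Pi(\rho_T-\bar\rho_T)\Pi\|_w\le1/2$. Thus $\|\mathcal T_TX\|_w\le1\le\frac12\|X\|_w$.

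For any $t$, (12) also gives $\|\mathcal T_tX\|_w\le\frac{513}{512}\|X\|_w$. Iteration proves (23). For the last assertion, apply (23) to $\rho-\bar\rho$ with $\rho$ stationary. ∎

**Lemma 5.** *Let $s=i\omega$, $\zeta=((s+\delta)I+\Gamma^T)^{-1}c$ and $\Delta_0=s+1+m+\xi_0^2K(s)$. For each integer $j\ge1$, there are polynomials $F_1$ and $h$, regular uniformly in $\omega$ and $\mu\le\mu_*$, such that*

$$F=\frac{\sqrt2}{\Delta_0}(y+\xi\zeta^Tv)+gF_1\qquad\text{satisfies}\qquad(s-\mathcal G)F=\sqrt2\,y-g^jh.\tag{24}$$

*Proof:* Use the basis of monomials in $(\xi,p,u,y,v)$ of degree at most one in $\xi$, reducing higher powers by $\xi^2=\xi_0^2+2gp$. In this basis write $\mathcal G=\mathcal G_0+g\mathcal G_1$, where $\mathcal G_0$ collects the terms free of $g$. Both operators preserve regularity. Both also preserve oddness under $(y,v)\mapsto(-y,-v)$.

The first order part of $\mathcal G_0$ is the vector field

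$$
\begin{gathered}
\dot\xi=-\delta\xi,\qquad\dot p=-2\delta p+\xi_0^2c^Tu,\qquad\dot u=-\Gamma u-cp,\\
\dot y=-(1+m)y+\xi c^Tv,\qquad\dot v=-\Gamma v-c\,\xi y,
\end{gathered}
$$

with the rule $\xi^2=\xi_0^2$. The other terms lower the degree in $(p,u,y,v)$.

The linear $(p,u)$ system has eigenvalues with nonpositive real parts. Indeed, it is triangular if $\xi_0=0$, and otherwise $p^2+\xi_0^2|u|^2$ is nonincreasing. For any fixed real $\xi$, the function $y^2+|v|^2$ shows that the eigenvalues of the $(y,v)$ system have real parts at most $-\min(1,\gamma)$.

If $\xi_0>0$, then $\delta=0$, and $\mathcal G_0$ splits into two blocks corresponding to $\xi=\pm\xi_0$. If $\xi_0=0$, it is triangular in the power of $\xi$. Its diagonal blocks are then the operator at $\xi=0$ and that operator minus $\delta$.

In both cases, an eigenvalue on odd polynomials is a sum of eigenvalues of the two linear systems, possibly decreased by $\delta$. At least one summand comes from the $(y,v)$ system, so the real part is at most $-\min(1,\gamma)$. By continuity in $\mu$, the resolvent $\mathcal R=(s-\mathcal G_0)^{-1}$ is uniformly bounded on odd polynomials of any fixed degree.

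Take

$$F=\sum_{l=0}^{j-1}g^l(\mathcal R\mathcal G_1)^l\mathcal R(\sqrt2y),\qquad h=(\mathcal G_1\mathcal R)^j(\sqrt2y).$$

The equation in (24) follows by telescoping. Finally,

$$(s-\mathcal G_0)y=(s+1+m)y-\xi c^Tv,\qquad(s-\mathcal G_0)(\xi v)=((s+\delta)I+\Gamma)\xi v+c\,\xi_0^2y.$$

Together with $\delta\xi_0=0$, these identities give the stated leading term. ∎

*Proof of Theorem 1.* The bound on $\langle y^2\rangle$ is in Lemma 2. For the first part of (5), it suffices to consider sequences with $g\to0$ along which $\eta$ converges in $[-\infty,\infty]$.

If $\eta\to\infty$, then $g\langle x^2\rangle=2\eta+2\langle p\rangle=2\eta+O(1)$, as required.

Whenever $\delta>0$, the identity $\langle\mathcal Gp\rangle=0$ gives

$$\delta\langle x^2\rangle=1+\langle2p\,c^Tu+\xi y\,c^Tv\rangle=1+O(g/\delta).\tag{25}$$

Here we used $\|p\|\le Cg/\delta$ and $\|\xi\|^2=2g\langle p\rangle\le Cg^2/\delta$. This settles the case $\eta\to-\infty$.

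Now let $\eta\to\eta_0\in\mathbb R$, and put $z=\sqrt g\,x$. Since $z^2=2p+2\max(\eta,0)$, all moments of $z$ are bounded. The reordering argument of Lemma 2 then bounds the expectation of every polynomial in $(z,f,y,v)$ with bounded degree and coefficients. By (10) and (11),

$$
\begin{aligned}
\mathcal G(z^nf)&=-z^n\Gamma f+\sqrt g\,h_1,\\
g^{-1}\mathcal Gz^n&=n(n-1)z^{n-2}+n(\eta-\tfrac12z^2)z^n+nz^nc^Tf+\sqrt g\,h_2,
\end{aligned}
$$

where $h_1,h_2$ are such polynomials. The first identity gives $\langle z^nf\rangle=O(\sqrt g)$. The second then shows that every limit law $\pi$ of $z$ satisfies

$$\int\big[\phi''+(\eta_0z-\tfrac12z^3)\phi'\big]\,d\pi=0\tag{26}$$

for all polynomials $\phi$.

The moments of $\pi$ therefore obey $M_{n+2}=2\eta_0M_n+2(n-1)M_{n-2}$. It follows that $M_n\le C^nn^{n/4}$ for even $n\ge2$. So $\pi$ has exponential moments of all orders, and (26) extends by power series to $\phi=e^{itz}$. Dividing by $t$ and inverting the Fourier transform gives $\pi'=(\eta_0z-z^3/2)\pi$ in the sense of distributions. Hence $\pi=\pi_{\eta_0}$. Convergence of the moments follows from their uniform bounds. ∎

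*Proof of Theorem 2.* By Lemma 4, $\rho$ is real. Thus $X_\rho$ is Hermitian and $\bar X_\rho=-X_\rho$. Lemma 1, applied with $2\theta$, gives $\|X_\rho\|_w\le e^{C/g^2}$. For regular $h$, the operator norm of $w^{-1/2}hw^{-1/2}$ is also at most $e^{C/g^2}$. Hence

$$|\operatorname{Tr}h\mathcal T_tX_\rho|\le\exp\big(C/g^2-g^{j_0}t/258\big).\tag{27}$$

This proves the absolute convergence of (4).

There is also a bound which is useful at short times. Apply the completely positive map $\mathcal T_t$ entrywise to the positive operator matrix

$$\begin{bmatrix}\rho&\rho a^*\\ a\rho&a\rho a^*\end{bmatrix}.$$

Stationarity, Cauchy–Schwarz and Lemma 2 give

$$|\operatorname{Tr}h\mathcal T_tX_\rho|\le\sqrt2\,\|a\|\,(\|h\|+\|h^*\|)\le C/g.$$

Use this bound for $t\le g^{-j_0-3}$ and (27) afterwards. Then

$$\int_0^\infty|\operatorname{Tr}h\mathcal T_tX_\rho|\,dt\le Cg^{-j_0-4}.\tag{28}$$

The exponent here does not depend on the degree of $h$.

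Take $F$ from Lemma 5 with $j=j_0+6$. Put $A=-i\sqrt2\,a$, so that $\sqrt2\,y=A+A^*$. Integrate the derivative of $e^{-st}\operatorname{Tr}F\mathcal T_tX_\rho$ over $[0,\infty)$. By (24) and (28),

$$S(\omega)=1+2\operatorname{Re}\langle F\star A+A^*\star F\rangle+O(g^2).$$

Since $\operatorname{Re}s=0$, the identity $\langle\mathcal G(F^*\star F)\rangle=0$ gives

$$2\operatorname{Re}\langle(A+A^*)\star F\rangle=\sum_l\|[F,L_l]\|^2+O(g^2).$$

Combining the two identities, we obtain the sum of squares

$$S(\omega)=\|1+[F,A]\|^2+\sum_{l=1}^k\|[F,(Nb)_l]\|^2+O(g^2).\tag{29}$$

By (24) and Lemma 2, up to errors of norm $O(g)$,

$$1+[F,A]=1-\frac2{\Delta_0},\qquad[F,Nb]=-\frac{i\sqrt2}{\Delta_0}\,\xi N\zeta.$$

Put $\Delta=s+1+m+\nu K(s)$. We have $\nu-\xi_0^2=2g\langle p\rangle=O(g)$, and both $\Delta$ and $\Delta_0$ have real part at least one. So $\Delta_0$ can be replaced by $\Delta$ with error $O(g)$. Also $\delta\|\xi\|=O(g)$ by (13), so $\delta$ can be replaced by zero in $\zeta$ with the same error. By (3), the resulting sum of squares is

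$$\frac{|\Delta-2|^2+4\nu\operatorname{Re}K(i\omega)}{|\Delta|^2}=1-\frac{4m}{|\Delta|^2}=S_*(\omega).\tag{30}$$

Thus $S=(\sqrt{S_*}+O(g))^2+O(g^2)$.

It remains to bound $S_*$ from below. Since $\nu$ is bounded, $S_*\ge1/2$ for large $|\omega|$. On bounded frequency intervals, $\operatorname{Re}K$ is bounded below and $\Delta-2=i\omega-\delta+O(\nu)$. Hence (30) and Theorem 1 give

$$S_*\ge C^{-1}\min(1,\delta^2+\omega^2+\nu),\qquad\nu\ge C^{-1}\frac{g^2}{\delta+g}.\tag{31}$$

Therefore $S_*\ge C^{-1}g^{4/3}$, and both parts of (7) follow.

Finally, $\partial S_*/\partial\nu$ is bounded and $\nu\le CS_*$. So a relative error $o(1)$ in $\nu$ causes a relative error $o(1)$ in $S_*$. ∎

*Proof of Theorem 3.* By (7) and (31), a bound $S=O(g^{4/3})$ forces $\omega=O(g^{2/3})$. It also forces $\delta$ to lie between two positive multiples of $g^{2/3}$. In any such region, (25) gives $\nu=(g^2/\delta)(1+O(g^{1/3}))$. Then (7), (30) and $K(0)=1$ give

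$$S(\omega)=\Big(\frac{\delta^2+\omega^2}4+\frac{g^2}\delta\Big)\big(1+O(g^{1/3})\big).\tag{32}$$

The first factor has its unique minimum at $\omega=0$, $\delta=(2g^2)^{1/3}$, where it equals $3(g/2)^{4/3}$. This proves (8). Rescaling $\delta$ and $\omega$ by $g^{2/3}$ gives the characterization of the optimal choices.

For general temporal modes, let $V_X(\varphi)$ and $V_Y(\varphi)$ be the variances of $\int\varphi\,dX_{\rm out}$ and $\int\varphi\,dY_{\rm out}$. Their symmetrized cross covariance is formed from $\langle y\rangle$, $\operatorname{Tr}x\mathcal T_tX_\rho$ and $\operatorname{Tr}y\mathcal T_t(a\rho+\rho a^*)$. Each of these pairs a real Hermitian operator with an imaginary one, and so vanishes. The variance in the theorem is thus $V_X(\varphi_1)+V_Y(\varphi_2)$.

Now $V_Y(\varphi)=\int S|\hat\varphi|^2\,d\omega/2\pi$, and $S\le2$ for small $g$. The uncertainty relation $V_X(\varphi)V_Y(\varphi)\ge(\int\varphi^2)^2$ holds for the output field of each truncated model and passes to the limit. Hence $V_X(\varphi)\ge\frac12\int\varphi^2$. For small $g$, no temporal mode can therefore improve on (8). Since $S$ is continuous and even, narrowband modes with $\varphi_1=0$ approach it. ∎

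## IV. Illustrative Example

We apply these results to the nonlinear system whose linearization is the example in [1]. Its interaction Hamiltonian and coupling operators are

$$i\chi(b^*a^2-b\,a^{*2}),\qquad L_a=\sqrt{\kappa_a}\,a,\qquad L_b=\sqrt{\kappa_b}\,b.$$

The signal input is vacuum, and the second harmonic mode is driven on resonance. Let $\bar b$ be its undepleted amplitude, with the phase chosen so that $\bar b<0$. Displace $b$ by $\bar b$ and measure time in units of $2/\kappa_a$. This gives (1) with

$$\Gamma=\frac{\kappa_b}{\kappa_a},\qquad c=-\sqrt\Gamma,\qquad g=\frac{2\chi}{\sqrt{\kappa_a\kappa_b}},\qquad\mu=\frac{4\chi|\bar b|}{\kappa_a}.$$

The incident pump photon flux is $\kappa_b|\bar b|^2/4$. Its threshold value $P$ therefore satisfies $g^2=\kappa_a/(16P)$.

Fix any ratio $\kappa_b/\kappa_a$, and let $P/\kappa_a\to\infty$. Theorem 3 shows that, over $0\le\mu\le\mu_*$,

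$$\inf S\sim\frac3{16}\Big(\frac{\kappa_a}P\Big)^{2/3},\qquad\text{with the optimum at}\qquad1-\mu\sim\frac12\Big(\frac{\kappa_a}P\Big)^{1/3}.$$

At threshold the nominal system is only marginally stable, so the criterion of [1] does not apply. Theorems 1 and 2 give

$$\langle a^*a\rangle\sim\Phi(0)\Big(\frac P{\kappa_a}\Big)^{1/2},\qquad S(0)\sim\frac{\Phi(0)}4\Big(\frac{\kappa_a}P\Big)^{1/2},\qquad\Phi(0)\approx0.956.$$

Thus operation at threshold is worse than the optimum by a factor of order $(P/\kappa_a)^{1/6}$. Equation (32) explains this. Approaching threshold reduces the linear noise $\delta^2/4$. It also enlarges the amplified quadrature, which transfers pump vacuum noise into the squeezed quadrature.

For instance, take $P/\kappa_a=10^6$. The leading terms give about 47 dB of squeezing at $\mu=0.995$, and about 36 dB at threshold. These values refer to the ideal model, with no additional signal loss.

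## V. Conclusions

We have determined the stationary fluctuations and the squeezing spectrum of a weakly nonlinear OPA, uniformly through the point at which its nominal linear model loses stability. The critical law and the squeezing limit are the same for every fixed, strictly passive pump network with real coefficients and unit static susceptibility. The results cover pump amplitudes up to a level $\mu_*>1$, which we have not made explicit. They do not cover arbitrarily strong pumping, or detunings which break the conjugation symmetry used in Lemmas 3 and 4.
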